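# The modified BFGS method with slowly vanishing shifts: counterexamples and sharp exponents

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modified BFGS method of Li and Fukushima adds a multiple $r_ks_k$ of the step to the gradient difference. Their superlinear convergence theorem requires the shifts $r_k\ge0$ to be summable. We determine how far this condition can be relaxed, for a Wolfe search that has Armijo constant below $1/2$ and prefers the unit step. On every strictly convex quadratic whose Hessian has at least three distinct eigenvalues, we construct runs that are not Q-superlinear although $\sum r_k^p<\infty$ for all $p>3$, and other such runs with $r_k=O(k^{-1/4})$. Both exponents are best possible. For iterates converging to a nondegenerate minimizer with Hölder continuous Hessian, it suffices that $\sum r_k^3<\infty$, or that the shifts have a nonincreasing majorant with summable fourth powers. In the same setting, the critical exponent drops to two if negative shifts are admitted, while in two variables nonnegative shifts need only tend to zero.

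*Keywords:* Modified BFGS method; Superlinear convergence; Counterexample; Secant equation

## 1. Introduction

We are concerned with the problem

$$\min f(x),\quad x\in\mathbb R^n,$$

where $f$ is a smooth function with gradient $g$ and Hessian $G$. We write $g_k=g(x_k)$ and $s_k=x_{k+1}-x_k$, and use $\|\cdot\|$ for the Euclidean and spectral norms. Superlinear always means Q-superlinear.

The BFGS method can fail when $f$ is nonconvex [4]. Li and Fukushima [7] obtained a globally convergent variant, the MBFGS method, by updating with

$$y_k=g_{k+1}-g_k+r_ks_k,\qquad r_k\ge0. \tag{1.1}$$

Their model was Newton's method with a multiple of the identity added to the Hessian, which is superlinear as soon as the shifts tend to zero [7, Theorem 2.1]. For MBFGS they assumed $\sum r_k<\infty$ [7, Theorem 3.8].

Summable errors in the secant equation are the classical hypothesis of Broyden et al. [2], Dennis and Moré [5], and Byrd and Nocedal [3]. The potential function of [3], which also underlies the explicit rates in [6], in fact tolerates square-summable errors; see An [1, proof of Theorem 3.2]. Applied to (1.1), this gives $\sum r_k^2<\infty$, the weakest summability condition that we know from earlier work. On the negative side, Liu et al. [8] showed that BFGS with exact line search can have Q-order one, but their run is still superlinear.

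Is $r_k\to0$ enough for MBFGS, as it is for Newton's method? If not, is square summability the true limit? We show that both answers are negative. Under the local assumptions of [7], recalled in Section 2, the worst case is as follows.

| Hypothesis on the shifts | Superlinear convergence is guaranteed |
|---|---|
| $r_k\ge0$, $\sum r_k^p<\infty$, $n\ge3$ | if and only if $p\le3$ |
| $0\le r_k\le\bar r_k$, $n\ge3$ | if and only if $\sum\bar r_k^4<\infty$ |
| $-\bar r_k\le r_k\le\bar r_k$, $n\ge3$ | if and only if $\sum\bar r_k^2<\infty$ |
| $r_k\ge0$, $r_k\to0$, $n\le2$ | always |

Here $p>0$, and $\{\bar r_k\}$ is a given positive nonincreasing sequence with limit zero. In particular, $0\le r_k=O(k^{-\alpha})$ is sufficient in all dimensions exactly when $\alpha>1/4$. The third line shows that the first two cannot be proved from the size of the secant errors alone.

The counterexamples exist on every strictly convex quadratic with at least three distinct Hessian eigenvalues. For $n\ge3$ and a Hessian with fewer distinct eigenvalues, our sufficient conditions apply, but we do not claim that they are sharp.

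Section 2 states the algorithm and explains the mechanism. The counterexamples are constructed in Section 3. Section 4 proves the matching convergence results, and Section 5 treats two variables.

## 2. Algorithm and motivation

**Algorithm 1** (MBFGS [7]).

*Step 0:* Take $x_0$, a symmetric positive definite $B_0$, and constants $0<\sigma_1<\frac12$, $\sigma_1<\sigma_2<1$. Set $k=0$.

*Step 1:* Compute $p_k=-B_k^{-1}g_k$.

*Step 2:* Select $\lambda_k>0$ with

$$f(x_k+\lambda_kp_k)\le f(x_k)+\sigma_1\lambda_kg_k^Tp_k,\qquad g(x_k+\lambda_kp_k)^Tp_k\ge\sigma_2g_k^Tp_k, \tag{2.1}$$

using $\lambda_k=1$ whenever it qualifies. Put $x_{k+1}=x_k+\lambda_kp_k$.

*Step 3:* With $y_k$ from (1.1), set

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}.$$

Increase $k$ and return to Step 1.

For $r_k\ge0$, (2.1) gives $y_k^Ts_k>0$. When we admit negative shifts, we require this inequality. Only runs with $g_k\ne0$ for all $k$ are considered. The following hypothesis consists of conditions (1)–(3) of Assumption (A) in [7].

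**Assumption (A).** The iterates converge to a point $x^*$ near which $f$ is twice continuously differentiable. Moreover, $g(x^*)=0$, the matrix $G_*=G(x^*)$ is positive definite, and $\|G(x)-G_*\|=O(\|x-x^*\|^\nu)$ for some $\nu>0$.

All proofs use the variables $G_*^{1/2}(x-x^*)$ and the matrices $G_*^{-1/2}B_kG_*^{-1/2}$. This scaling changes nothing in the algorithm except (1.1). Thus we may suppose that

$$x^*=0,\qquad G(0)=I,\qquad y_k=g_{k+1}-g_k+r_kDs_k, \tag{2.2}$$

where $D$ is the inverse of the original $G_*$. The letter $C$ denotes positive constants that may change from line to line, and $A\asymp A'$ means that $A/A'$ lies between two positive constants.

The following picture motivates the proofs. Suppose that $B_k\approx I+Mvv^T$ and that the step direction $u$ is orthogonal to $v$. The error $M$ then has no effect on the step. A shift $r>0$ increases $M$ by an amount of order $r^2(u^TDv)^2$. To leading order it also turns $v$ so that $v^TDv$ increases by an amount of order $r(u^TDv)^2$. As $v^TDv$ is bounded, this restrains the growth of $M$. However, if $v,Dv,D^2v$ are independent, a suitable $u$ decreases $v^TDv$ by an amount of order $r^3$. The error can then be built up unnoticed and released in one slow step.

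## 3. Counterexamples on quadratic functions

Until Theorem 3.5, let $f(x)=\frac12\|x\|^2$ on $\mathbb R^3$, and let $D$ in (2.2) have three distinct eigenvalues. Put

$$J=\left(\frac1{2(1-\sigma_1)},\ \frac1{1-\sigma_2}\right).$$

This interval contains $1$. The unit step satisfies (2.1) if $p_k^TB_kp_k/\|p_k\|^2\in J$. Hence, whenever the spectrum of $B_k$ lies in $J$,

$$x_{k+1}=(I-B_k^{-1})x_k,\qquad \|x_{k+1}\|\le\max\{\sigma_2,1-2\sigma_1\}\|x_k\|. \tag{3.1}$$

We first describe an operation on matrices alone. Call a symmetric matrix *regular* if it has three distinct eigenvalues, all in $J\setminus\{1\}$, and $a^TDa'\ne0$ for any two orthogonal eigenvectors $a,a'$. Regular matrices form an open set. Let $B$ be regular, $Ba=\lambda a$, $\|a\|=1$ and $r\ne0$. The *move* along $a$ with shift $r$ produces

$$B_+=B-\lambda aa^T+\frac{yy^T}{a^Ty},\qquad y=a+rDa. \tag{3.2}$$

It is permitted only if $a^Ty>0$ and $B_+$ is regular. A *chain* is a finite sequence of moves. Since all eigenvalues are simple, a chain persists, with the same shifts, under small changes of its initial matrix.

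Next we show that the algorithm can imitate any chain. Fix $B_0$. A run of length $k$ is determined by $\omega=(x_0,r_0,\dots,r_{k-1})$. Call $\omega$ *admissible* if $x_0,\dots,x_k$ are nonzero and $B_0,\dots,B_k$ have their spectra in $J$. The admissible $\omega$ form an open set on which $x_k$ and $B_k$ are smooth.

An admissible $\omega$ is *aimed at* $a$ if $B_k$ is regular, $x_k$ is a multiple of its unit eigenvector $a$, and the two components of $x_k$ along the other eigenvectors of $B_k$, as functions of $\omega$, have a derivative of rank two.

**Lemma 3.1.** *Let $\omega$ be aimed at $a$. Consider a chain from $B_k(\omega)$ to $B'$, with shifts $\rho_1,\dots,\rho_m$, whose first move is along $a$. Let $a'$ be a unit eigenvector of $B'$. Then there are runs arbitrarily close to $(\omega,0,\rho_1,\dots,0,\rho_m)$, with positive numbers in place of the zeros, whose final matrices are arbitrarily close to $B'$ and which are aimed at the eigenvector close to $a'$.*

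**Proof.** By persistence and induction we may take $m=1$. Write $B=B_k(\omega)$, $H=B^{-1}$ and $Ba=\lambda a$.

First, $a^Ta'\ne0$. Otherwise $0=a'^TB'a=a'^Ty$ in (3.2). Then $a'^TDa=0$ and $Ba'=B'a'$, contrary to the regularity of $B$.

Take two steps from $B$ and $x_k=a+\delta$, where $\delta\perp a$, with shifts $t$ and $\rho_1$. Here $\delta$ and $t$ are small. The first step is parallel to $u=a+\lambda H\delta$, so

$$(I-B_{k+1}^{-1})(u+tDu)=tDu.$$

Also $x_{k+1}=(1-\lambda^{-1})u+(I-\lambda H)\delta\neq0$. Therefore

$$x_{k+2}=(1-\lambda^{-1})\,t\,B_{k+1}^{-1}Du+(I-B_{k+1}^{-1})(I-\lambda H)\delta. \tag{3.3}$$

At $(\delta,t)=0$ we have $B_{k+1}=B+(1-\lambda)aa^T$, $x_{k+2}=0$ and $B_{k+2}=B'$. At this point the $\delta$-derivative of (3.3) is $(I-H)(I-\lambda H)$, which maps $a^\perp$ onto itself by regularity. The $t$-derivative has the component $(1-\lambda^{-1})a^TDa\ne0$ along $a$. So the full derivative is invertible.

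The rank condition supplies a smooth two-parameter family of runs through $\omega$, whose parameters are the ratios of the other two eigencomponents of $x_k$ to its component along the eigenvector near $a$. They play the role of $\delta$. The matrix $B_k$ and the scale of $x_k$ also vary in this family. This variation does not contribute to the derivative, because (3.3) vanishes at $(\delta,t)=0$ for every $B$ and every scale.

By the inverse function theorem, we may now parametrize the extended runs by $z=x_{k+2}$ near $0$, and

$$t=\gamma\,a^Tz+O(\|z\|^2),\qquad\gamma\ne0.$$

Let $a'(z)$ be the unit eigenvector of $B_{k+2}$ near $a'$. For small $\varepsilon$, the implicit function theorem gives a solution $z=\varepsilon a'+O(\varepsilon^2)$ of $z=\varepsilon a'(z)$. Since $a^Ta'\ne0$, one sign of $\varepsilon$ makes $t>0$. The resulting run is admissible. The components of $z$ along the other two eigenvectors of $B_{k+2}$ have a derivative of rank two at $z=0$, and hence nearby. So the run is aimed at $a'(z)$. □

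We write $B\Rightarrow B'$ *with pattern* $(\rho_1,\dots,\rho_m)$ if there are chains of $m$ moves from $B$ whose final matrices tend to $B'$ and whose shifts tend to the $\rho_i$, from above when $\rho_i=0$. By persistence, such relations can be concatenated at a regular matrix.

We shall use the expansion

$$\frac{(a+rDa)(a+rDa)^T}{1+ra^TDa}=aa^T+rL(a)+O(r^2),\qquad L(a)=Daa^T+aa^TD-(a^TDa)aa^T.$$

It shows that a move along $a$ with a small shift $\varepsilon>0$ is always permitted. Such a move replaces $\lambda$ by $1+\varepsilon a^TDa+O(\varepsilon^2)$, and changes the other eigenvalues and all eigenvectors by $O(\varepsilon)$.

We also use a standard fact of first-order perturbation theory. Suppose that $M>0$, $\|v\|=1$, and the compression of a symmetric matrix $X$ to $v^\perp$ has distinct eigenvalues $\mu_1,\mu_2$ with eigenvectors $a_1,a_2$. Then a symmetric matrix $I+Mvv^T+\varepsilon X+O(\varepsilon^2)$ has the eigenpairs

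$$\big(1+M+O(\varepsilon),\ v+O(\varepsilon)\big),\qquad\big(1+\varepsilon\mu_i+O(\varepsilon^2),\ a_i+O(\varepsilon)\big), \tag{3.4}$$

locally uniformly in the data.

For a unit vector $u\perp v$, define

$$S(M,v;u,r)=I+Mvv^T-uu^T+\frac{(u+rDu)(u+rDu)^T}{1+ru^TDu}.$$

**Lemma 3.2.** *Let $B$ be regular, with largest eigenvalue $1+M>1$ and corresponding unit eigenvector $v$. If $r\neq0$ and $S(M,v;u,r)$ is regular, then $B\Rightarrow S(M,v;u,r)$ with pattern $(0,0,r)$.*

**Proof.** Let $a,b$ be the other unit eigenvectors of $B$. Write $D_{ab}=a^TDb$, and so on, and choose signs so that $D_{ab}>0$. Complete $u$ to an orthonormal basis $u,u'$ of $v^\perp$. After interchanging $a$ and $b$ if necessary, one of $\pm u,\pm u'$ equals $a\cos\phi+b\sin\phi$ with $0\le\phi\le\pi/4$. By approximation, we may disregard finitely many $u$. In particular, let $\phi>0$ and put

$$t=\frac{D_{aa}}{2D_{ab}\cot2\phi+D_{bb}}>0.$$

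Move along $a$ with shift $\varepsilon$, and then along the eigenvector near $b$ with shift $t\varepsilon$. The result is

$$I+\tilde M\tilde v\tilde v^T+\varepsilon\big(D_{aa}aa^T+tL(b)\big)+O(\varepsilon^2),\qquad(\tilde M,\tilde v)=(M,v)+O(\varepsilon). \tag{3.5}$$

In the basis $a,b$, the compression of the coefficient of $\varepsilon$ is

$$\begin{pmatrix}D_{aa}&tD_{ab}\\ tD_{ab}&tD_{bb}\end{pmatrix}.$$

Its eigenvalues are distinct, and by the choice of $t$ its eigenvectors are $u,u'$. It is singular for at most one $\phi\in(0,\pi/4]$. Each of $v^TDu$, $v^TDu'$ and $u^TDu'$ vanishes for only finitely many $u$, because $B$ is regular.

Apart from these exceptions, (3.4) shows that (3.5) is regular for small $\varepsilon>0$. It tends to $I+Mvv^T$ and has an eigenvector tending to $u$. A third move along that eigenvector, with shift $r$, proves the lemma. □

Call a unit vector $v$ *cyclic* if $v,Dv,D^2v$ are independent. Let $v,v_1,v_2$ be their Gram–Schmidt orthonormalization. Then

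$$\ell:=v_1^TDv>0,\qquad\kappa:=v_2^TDv_1>0,\qquad v_2^TDv=0,\qquad v_2^TD^2v=\ell\kappa.$$

Consequently $W=v^TDv$ and $Z=v^TD^2v$ are local coordinates on the sphere near a cyclic vector.

**Lemma 3.3.** *Let $v^0$ be cyclic, $0<M_0<M_1$ and $1+M_1\in J$. Let $M\in[M_0,M_1]$, let $v$ be sufficiently near $v^0$, and put $u=cv_1+\sqrt{1-c^2}\,v_2$. For all sufficiently small nonzero $c$ and $r$, the matrix $S(M,v;u,r)$ is regular. Let $1+M'$ be its largest eigenvalue and $v'$ the corresponding unit eigenvector near $v$. Then $v'=v+O(r)$, and the passage from $(M,v)$ to $(M',v')$ gives, uniformly,*

$$\begin{aligned}
\Delta M&\asymp r^2c^2,\\
\Delta W&=\tau\big[c+(1+M^{-1})\kappa r+O(|rc|+r^2)\big],\\
\Delta Z&=\tau\big[\kappa+O(|c|+|r|)\big],
\end{aligned}\qquad\tau=\frac{2\ell^2rc}{M(1+ru^TDu)}. \tag{3.6}$$

**Proof.** We have $S=I+Mvv^T+rL(u)+O(r^2)$. For $c=0$, the compression of $L(u)$ in the basis $v_2,v_1$ is

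$$\begin{pmatrix}v_2^TDv_2&\kappa\\ \kappa&0\end{pmatrix}.$$

Its eigenvalues have opposite signs, and its eigenvectors satisfy $v_1^Ta_i\ne0$. Hence $v^TDa_i=\ell v_1^Ta_i\ne0$. The compression of $D$ differs from this matrix by $(v_1^TDv_1)v_1v_1^T$, so

$$a_1^TDa_2=(v_1^TDv_1)(v_1^Ta_1)(v_1^Ta_2)\ne0.$$

Regularity follows from continuity and (3.4).

Let $P=I-vv^T$, and write $(u+rDu)/\sqrt{1+ru^TDu}=\beta v+z$ with $z\perp v$. Thus $\beta=r\ell c/\sqrt{1+ru^TDu}$. The matrix $N=zz^T-uu^T$ satisfies $N=O(r)$ and $Nu=rPDu$. Let $v'$ be proportional to $v+\zeta$ with $\zeta\perp v$. We have $M'\ge M$, and the eigenvalue equation reads

$$\zeta=\beta(M'I-N)^{-1}z,\qquad M'=M+\beta^2+\beta z^T\zeta.$$

This gives $\Delta M\asymp\beta^2$ and $(M'I-N)^{-1}=M^{-1}I+M^{-2}N+O(r^2)$. Therefore

$$\zeta=\frac{\tau}{2\ell}\big[u+(1+M^{-1})rPDu+O(r^2)\big].$$

For a symmetric matrix $A$ we have $v'^TAv'-v^TAv=2\zeta^TAv+O(\tau^2)$. Apply this to $D$ and $D^2$. Since $PDv=\ell v_1$, $v_1^TDu=\kappa+O(c)$ and $u^TD^2v=\ell\kappa+O(c)$, we obtain (3.6). □

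Let $\mathcal O$ be the open set of regular matrices whose largest eigenvalue exceeds $1$ and has a cyclic eigenvector. It contains matrices arbitrarily close to $I$: as eigenvectors, take a cyclic $v$ and a slight rotation of $v_1,v_2$. By a *gauge* we mean a continuous, strictly increasing function $\theta$ on $[0,\infty)$ with $\theta(0)=0$.

**Lemma 3.4.** *Let $B\in\mathcal O$ have largest eigenvalue $1+M_0$, and let $M_1>M_0$ with $1+M_1\in J$. Then $B\Rightarrow B'$ for some $B'\in\mathcal O$ with largest eigenvalue at least $1+M_1$. The pattern has the form $(0,0,\rho_1,\dots,0,0,\rho_m)$, and any one of the following can be required.*

(i) *$\rho_j>0$ and $\sum\theta(\rho_j)<\eta$, for a given $\eta>0$ and a given gauge with $\liminf_{t\downarrow0}\theta(t)/t^3=0$.*

(ii) *$0<\rho_j\le\bar h_j$, for a given positive nonincreasing sequence with $\sum\bar h_j^4=\infty$.*

(iii) *$0<|\rho_j|\le\bar h_j$, for a given positive nonincreasing sequence with $\sum\bar h_j^2=\infty$.*

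**Proof.** Let $v^0$ be the leading eigenvector of $B$, with coordinates $(W_0,Z_0)$. Starting from $(M_0,v^0)$, we apply the transition of Lemma 3.3 until $M\ge M_1$. By Lemma 3.2, it suffices to choose $r$ and $c$ so that $v$ stays near $v^0$ and the process stops.

Fix $c_0>0$ so small that, near $v^0$ and for $|c|\le c_0$ and small $r$, we have $c_0\le\kappa/2$ and the last bracket in (3.6) exceeds $\kappa/2$. For small $h>0$, (3.6) gives three types of transition. Each of them increases $M$.

| Type | $(r,c)$ | $\Delta W\asymp$ | $\Delta Z\asymp$ | $\Delta M\asymp$ |
|---|---|---|---|---|
| I | $(h,-c_0)$ | $h$ | $-h$ | $h^2$ |
| II | $(h,-c_0h)$ | $-h^3$ | $-h^2$ | $h^4$ |
| III | $(h,c_0h)$ | $h^3$ | $h^2$ | $h^4$ |

For (i) and (ii), the $j$th transition is chosen as follows:

- if $Z\ge Z_0$ and $W\le W_0$, use type I with shift $h_j$;
- if $Z\ge Z_0$ and $W>W_0$, use type II with shift $h_j'$;
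- if $Z<Z_0$, use type III with shift $h_j''$.

The three sequences will be nonincreasing and bounded by a small number $h_*$, with $h_j''\le\delta h_j'$. Choose first $K$ large and then $\delta\in(0,1)$ small. The table gives a constant $\gamma>0$ such that

$$\Delta W-Kh_j''\Delta Z\le\begin{cases}Ch_j&\text{for type I},\\ -\gamma h_j'^{\,3}&\text{for type II},\\ -\gamma h_j''^{\,3}&\text{for type III}.\end{cases} \tag{3.7}$$

We check that $v$ stays near $v^0$. The rule gives $|Z-Z_0|\le Ch_*$ and $W\ge W_0-Ch_*$. At the start, and after each transition of type I, we have $W\le W_0+Ch_*$. Until the next transition of type I we have $\Delta W\le Kh_j''\Delta Z$. The partial sums of the right side are $O(h_*)$, by summation by parts. Thus $(W,Z)=(W_0,Z_0)+O(h_*)$ as long as Lemma 3.3 applies. Since $(W,Z)$ are local coordinates and each transition moves $v$ by $O(h_*)$, the lemma applies throughout if $h_*$ is small.

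Because $M$ is bounded, we also have

$$\sum_{\text{type I}}h_j^2\le C. \tag{3.8}$$

(i) Take constant sequences $h,h',h''$. Let $N_1,N_2,N_3$ count the transitions of the three types up to any given time. By (3.8) and (3.7),

$$N_1\le C/h^2,\qquad N_2h'^{\,3}+N_3h''^{\,3}\le C/h.$$

So the process stops, and

$$\sum_j\theta(\rho_j)\le C\frac{\theta(h)}{h^2}+\frac Ch\left(\frac{\theta(h')}{h'^{\,3}}+\frac{\theta(h'')}{h''^{\,3}}\right).$$

Choose $h$, then $h'$, then $h''$ from a null sequence along which $\theta(t)/t^3\to0$. This makes the right side less than $\eta$.

(ii) Take $h_j=h_j'=\min\{h_*,\bar h_j\}$ and $h_j''=\delta h_j$. Multiply (3.7) by $h_j$ and sum. The left side has bounded partial sums, because $h_j$ and $h_j^2$ are nonincreasing and $W,Z$ are bounded. By (3.8), the sum of $h_j^4$ over all transitions performed is then bounded. Since $\sum_{j\ge1}h_j^4=\infty$, the process stops.

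(iii) Use instead $r=\pm\min\{h_*,\bar h_j\}$ and $c=\pm c_0$. By (3.6), $\Delta W$ has the sign of $r$ and $\Delta Z$ has the sign of $rc$. Choose the signs to direct $W$ toward $W_0$ and $Z$ toward $Z_0$. Then $v$ stays within $O(h_*)$ of $v^0$. Since $\Delta M\asymp r^2$, the process stops. □

We can now state the lower bounds, in the original variables.

**Theorem 3.5.** *Let $f(x)=\frac12x^TG_*x$, where $G_*$ is positive definite with at least three distinct eigenvalues. Let $0<\sigma_1<\frac12$ and $\sigma_1<\sigma_2<1$. Fix one of the following requirements, in which $\{\bar r_k\}$ is a given positive nonincreasing null sequence.*

(i) *$r_k>0$ and $\sum\theta(r_k)<\infty$, where $\theta$ is a given gauge with $\liminf_{t\downarrow0}\theta(t)/t^3=0$.*

(ii) *$0<r_k\le\bar r_k$, where $\sum\bar r_k^4=\infty$.*

(iii) *$|r_k|\le\bar r_k$, where $\sum\bar r_k^2=\infty$.*

*Then there are shifts meeting this requirement, a point $x_0$, and a matrix $B_0$ arbitrarily close to $G_*$, for which Algorithm 1 always takes the unit step, $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded, $0\ne x_k\to0$, and*

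$$\limsup_{k\to\infty}\frac{\|x_{k+1}\|}{\|x_k\|}\ge\sigma_2.$$

**Proof.** Pass to (2.2), and choose a three-dimensional invariant subspace on which $D$ has distinct eigenvalues. If $x_0$ lies in it and $B_0$ is the identity on its orthogonal complement, the run stays in it. So we may take $n=3$.

Call a finite list of shifts *allowed* if, in the respective cases, $r_i>0$ and $\sum\theta(r_i)<1$; or $0<r_i<\bar r_i$; or $|r_i|<\bar r_i$. These conditions are open.

We construct runs $\omega^j$ of increasing lengths $k_j$, each aimed at the leading eigenvector of a matrix in $\mathcal O$. With each we choose a closed ball $\mathcal K_j$ about $\omega^j$ consisting of admissible runs with allowed shifts. To start, take $k_0=0$, take $B_0\in\mathcal O$ close to $I$, and let $x_0$ be its leading eigenvector.

Suppose that $\omega^{j-1}$ has been constructed, and write $k=k_{j-1}$. Choose $M_1>0$ with $1+M_1\in J$ and $M_1/(1+M_1)>\sigma_2-1/j$. Make three moves from $B_k$, first along the leading eigenvector and then along the other two, with small shifts $\varepsilon_1\gg\varepsilon_2\gg\varepsilon_3>0$. The eigenvectors change arbitrarily little, and the first of them again belongs to the largest eigenvalue. We obtain a matrix in $\mathcal O$ whose largest eigenvalue is less than $1+M_1$.

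Apply Lemma 3.4 to this matrix. In case (i), let $\eta$ be half of the unused part of the bound $1$. In the other cases, take $\bar h_i=\bar r_{k+6i+5}/2$. Indeed, each move takes two iterations, so $\rho_i$ will occur at iteration $k+6i+5$. The required series diverges because $\{\bar r_k\}$ is monotone.

Choose a chain close to the resulting pattern and apply Lemma 3.1. We get a run $\omega^j$ with allowed shifts, whose initial segment lies in the interior of $\mathcal K_{j-1}$. It is aimed at the leading eigenvector of a matrix in $\mathcal O$, with an eigenvalue $\lambda$ such that $1-1/\lambda>\sigma_2-1/j$. By (3.1), $x_{k_j+1}=(1-1/\lambda)x_{k_j}$. Hence, in the original norm as well,

$$\|x_{k_j+1}\|>(\sigma_2-1/j)\|x_{k_j}\|. \tag{3.9}$$

Take $\mathcal K_j$ so small that all its members satisfy (3.9) and have their initial segments in $\mathcal K_{j-1}$.

By compactness and a diagonal argument, there is an infinite sequence $(x_0,r_0,r_1,\dots)$ with an initial segment in every $\mathcal K_j$. Its shifts meet the requirement. All its matrices have their spectra in $J$, so the steps are unit steps and $x_k\to0$ by (3.1). Finally, (3.9) holds for every $j\ge1$. □

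The gauge $\theta(t)=t^3/\ln(e+1/t)$ gives a single run with $\sum r_k^p<\infty$ for all $p>3$. Case (ii) includes $\bar r_k=(k+1)^{-1/4}$.

## 4. Superlinear convergence analysis

In the rest of the paper we suppose that Assumption (A) holds and $r_k\to0$, and we use the variables (2.2). Put

$$u_k=\frac{s_k}{\|s_k\|},\qquad w_k=(B_k-I)u_k,\qquad e_k=\frac{g_{k+1}-g_k}{\|s_k\|}-u_k,\qquad d_k=r_kDu_k+e_k.$$

Then $e_k\to0$ and $d_k\to0$. With $u=u_k$ and $1+u^T\xi>0$, define the positive definite matrix

$$B_k(\xi)=B_k-\frac{B_kuu^TB_k}{u^TB_ku}+\frac{(u+\xi)(u+\xi)^T}{1+u^T\xi}.$$

It satisfies $B_k(\xi)u=u+\xi$, $B_k(w_k)=B_k$ and $B_k(d_k)=B_{k+1}$.

Let $\psi(\lambda)=\lambda-1-\ln\lambda$, so that $\operatorname{tr}\psi(B)$ is the potential of [3] up to a constant. Since $\det B_k(\xi)=(1+u^T\xi)\det B_k(0)$, we have

$$\Theta_k(\xi):=\operatorname{tr}\psi(B_k(\xi))-\operatorname{tr}\psi(B_k(0))=\psi(1+u^T\xi)+\frac{\|\xi\|^2-(u^T\xi)^2}{1+u^T\xi}. \tag{4.1}$$

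It follows that

$$\min\{\|\xi\|,1\}^2\le C\Theta_k(\xi),\qquad\frac{\|u+\xi\|^2}{1+u^T\xi}\le2+2\Theta_k(\xi), \tag{4.2}$$

and that $\Theta_k(\xi)\le C\|\xi\|^2$ for $\|\xi\|\le\frac12$. We abbreviate $\Theta_k=\Theta_k(w_k)$ and $m_k=\min\{\|w_k\|,1\}$. Telescoping (4.1) gives

$$\sum_{k\le N}\Theta_k\le\operatorname{tr}\psi(B_0)+\sum_{k\le N}\Theta_k(d_k). \tag{4.3}$$

The first lemma collects standard arguments [3,5].

**Lemma 4.1.** *We have $\sum\|e_k\|<\infty$. There is $\delta\in(0,\frac14]$ such that, for large $k$ with $\|w_k\|\le\delta$,*

$$\lambda_k=1,\qquad\|x_{k+1}\|\le C(\|w_k\|+\|e_k\|)\|x_k\|. \tag{4.4}$$

*If also $\|w_{k+1}\|\le\delta$, then*

$$w_k=\kappa_k(u_{k+1}+w_{k+1})+e_k,\qquad|\kappa_k|\le2\|w_k-e_k\|. \tag{4.5}$$

**Proof.** We have $g_k=-\|p_k\|(u_k+w_k)$, so $p_k\to0$ along the indices with $\|w_k\|\le\frac14$. After division by $\|p_k\|^2$, the conditions (2.1) for the unit step become

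$$(1-\sigma_1)(1+u_k^Tw_k)\ge\tfrac12+o(1),\qquad(1-\sigma_2)(1+u_k^Tw_k)\le1+o(1).$$

Both hold for large $k$ if $\|w_k\|\le\delta$ and $\delta$ is small. Then $g_{k+1}=\|s_k\|(e_k-w_k)$, which gives (4.4) and (4.5).

At these indices $\|g_{k+1}\|\le(\frac13+o(1))\|g_k\|$, so $f(x_k)-f(0)$ is at least halved. By (4.2) and (4.3), all but $o(N)$ of the first $N$ indices are of this kind. Since $f(x_k)$ never increases, $x_k\to0$ R-linearly. The Hölder condition now gives $\sum\|e_k\|<\infty$. □

For the next two lemmas let $r_k\ge0$. For positive definite $B$, write

$$R=(B+I)^{-1},\qquad E=(B-I)R=I-2R.$$

Then $\|E\|\le1$, and $E$ is a Lipschitz function of $B$. For $p\in\{3,4\}$, define

$$F(t)=\int_0^t\min\{s,1\}^{(p-2)/2}ds,\qquad\Phi(B)=\operatorname{tr}F(\psi(B)),\qquad\Gamma(B)=\operatorname{tr}\big(DE(B-I)E\big).$$

The function $\Gamma$ takes the place of $v^TDv$ in Section 2. Since $E(B-I)E=B-5I+12R-8R^2$, we have

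$$|\Gamma(B)-\operatorname{tr}(DB)|\le C,\qquad|\Gamma(B)|\le C(1+\Phi(B)). \tag{4.6}$$

A subscript $k$ on $E,R,\Phi,\Gamma$ means evaluation at $B_k$. Finally, put

$$\alpha_k=\|E_{k+1}Du_k\|,\qquad\rho_k=r_k+\|e_k\|^{1/3}.$$

No bound on $B_k$ or $B_k^{-1}$ is assumed below.

Both lemmas differentiate along the path $B=B_k(t\xi)$, $0\le t\le1$, where $\|\xi\|\le\frac12$. With $q=Bu=u+t\xi$ and $\hat q=q/(u^Tq)$, we have

$$\dot B=\xi\hat q^T+\hat q\xi^T-(u^T\xi)\hat q\hat q^T,\qquad Eq=t(I-R)\xi,\qquad Rq=\tfrac12(u+tR\xi). \tag{4.7}$$

On the path with $\xi=d_k$ we have $E=E_{k+1}+O(\rho_k)$, and therefore

$$\|d_k\|\le C\rho_k,\qquad\|Ed_k\|\le r_k\alpha_k+C\rho_k^2. \tag{4.8}$$

**Lemma 4.2.** *Put $T_k=m_k^{p-2}\Theta_k$. There is $\gamma>0$ such that, for large $k$,*

$$\Phi_{k+1}-\Phi_k+\gamma T_k\le\begin{cases}C(\rho_kr_k\alpha_k+\rho_k^3),&p=3,\\ C(r_k^2\alpha_k^2+\rho_k^4),&p=4.\end{cases} \tag{4.9}$$

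**Proof.** With $P=I-uu^T$, the inverse update formula gives

$$B_k(0)^{-1}-I=P(B_k^{-1}-I)P.$$

By Cauchy interlacing, the $i$th eigenvalue of $B_k(0)$ lies between $1$ and the $i$th eigenvalue of $B_k$. So the corresponding values of $\psi$ decrease, and by (4.1) one of them decreases by at least $\Theta_k/n$. Since $F$ is increasing and convex with $F(0)=0$, we get from (4.2)

$$\Phi_k-\Phi(B_k(0))\ge F(\Theta_k/n)\ge\gamma T_k.$$

Next let $\chi=F'(\psi(B))$. From (4.7) and $(I-B^{-1})q=t\xi$,

$$\dot\Phi=\operatorname{tr}\big(\chi(I-B^{-1})\dot B\big)=\frac t{u^Tq}\big[2\xi^T\chi\xi-(u^T\xi)\,\xi^T\chi\hat q\big].$$

For all $\lambda>0$ we have $F'(\psi(\lambda))\le C|(\lambda-1)/(\lambda+1)|^{p-2}$. Also $\|Eq\|\le\|\xi\|$. Hence $|\dot\Phi|\le C\|\xi\|\|E\xi\|$ for $p=3$, and $|\dot\Phi|\le C(\|E\xi\|^2+\|\xi\|^4)$ for $p=4$. Integrate with $\xi=d_k$ and use (4.8). □

**Lemma 4.3.** *For large $k$,*

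$$r_k\alpha_k^2\le\Gamma_{k+1}-\Gamma_k+C\big(m_k\Theta_k+m_{k+1}^3+m_{k+2}^3+\rho_k^3+\rho_{k+1}^3\big). \tag{4.10}$$

**Proof.** By (4.2) and (4.6), $|\Gamma_{k+1}-\Gamma_k|+r_k\alpha_k^2\le C(1+\Theta_k)$. This implies (4.10) if one of $\|w_k\|,\|w_{k+1}\|,\|w_{k+2}\|$ exceeds $\delta$. Suppose that none does. Write $r=r_k$, $\alpha=\alpha_k$ and

$$\varepsilon=m_k+m_{k+1}+m_{k+2}+\rho_k+\rho_{k+1}.$$

Since $\dot E=2R\dot BR$, we have

$$\dot\Gamma=4\operatorname{tr}(DR\dot BE^2)+\operatorname{tr}(DE\dot BE).$$

By (4.7), $\|Eq\|\le\|\xi\|$, $\|E^2q\|\le\|E\xi\|$ and $R\hat q=\frac12u+O(\|\xi\|)$. Substituting $\dot B$ gives

$$\dot\Gamma=2(Du)^TE^2\xi+O\big(\|\xi\|\|E\xi\|+\|\xi\|^3\big). \tag{4.11}$$

For $\xi=d_k$ the first term is $2r\|EDu\|^2+O(\|e_k\|)$. Hence, by (4.8),

$$\Gamma_{k+1}-\Gamma(B_k(0))=2r\alpha^2+O(\varepsilon r\alpha+\varepsilon^3). \tag{4.12}$$

Now take $\xi=w_k$, and write $q_j=u_j+w_j$. For $j=k,k+1$, (4.7) gives $\|E_{j+1}q_{j+1}\|\le\varepsilon$. So $\|E_{j+1}w_j\|\le C\varepsilon^2$ by (4.5). On the path $B_j(tw_j)$ we have $E=E_{j+1}+O(\varepsilon)$. Thus $\|Ew_j\|\le C\varepsilon^2$ on that whole path. In particular,

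$$\|E_{k+1}^2q_{k+1}\|\le\|E_{k+1}w_{k+1}\|\le C\varepsilon^2. \tag{4.13}$$

On the path $B=B_k(tw_k)$, put

$$X=E-E_{k+1}=2R_{k+1}(B-B_{k+1})R=O(\varepsilon).$$

With $y=u+d_k$ and $\hat y=y/(u^Ty)$,

$$B-B_{k+1}=(tw_k-d_k)\hat q^T+y(\hat q-\hat y)^T.$$

Here $\|E_{k+1}(tw_k-d_k)\|\le r\alpha+C\varepsilon^2$, $\|E_{k+1}y\|\le\|d_k\|$ and $\hat q-\hat y=O(\varepsilon)$. Since $E_{k+1}$ commutes with $R_{k+1}$, it follows that $\|E_{k+1}X\|\le C(r\alpha+\varepsilon^2)$. Apply

$$E^2=E_{k+1}^2+E_{k+1}X+XE_{k+1}+X^2$$

to $q_{k+1}$ and use (4.13). We get $\|E^2q_{k+1}\|\le C(r\alpha+\varepsilon^2)$. By (4.5), $\|E^2w_k\|\le C(\varepsilon r\alpha+\varepsilon^3)$. So (4.11) yields

$$|\Gamma_k-\Gamma(B_k(0))|\le C(\varepsilon r\alpha+\varepsilon^3).$$

Combine this with (4.12). Because $0\le r\le\varepsilon$, we have $C\varepsilon r\alpha\le r\alpha^2+C^2\varepsilon^3$. Since $m_k^3\le Cm_k\Theta_k$, (4.10) follows. □

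**Theorem 4.4.** *Let Assumption* (A) *hold for Algorithm 1, and suppose that one of the following is satisfied.*

(i) *$r_k\ge0$ and $\sum r_k^3<\infty$.*

(ii) *$0\le r_k\le\bar r_k$, where $\{\bar r_k\}$ is nonincreasing and $\sum\bar r_k^4<\infty$.*

(iii) *The shifts have arbitrary signs, $y_k^Ts_k>0$, and $\sum r_k^2<\infty$.*

*Then $\lambda_k=1$ for large $k$, and the convergence is superlinear. More precisely, with $p=3,4,2$ respectively,*

$$\sum_k\left(\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}\right)^p<\infty.$$

**Proof.** By Lemma 4.1 it suffices to show that $\sum m_k^p<\infty$. Case (iii) follows from (4.2) and (4.3); this is the known argument mentioned in Section 1.

In the other cases $m_k^p\le CT_k$ and $\sum\rho_k^p<\infty$. Fix a large $k_0$. The sums below run over $k_0\le k\le N$, and $S_N=\sum T_k$.

(i) Put $A_N=\sum r_k\alpha_k^2$. By (4.10) and (4.6),

$$A_N\le C(1+\Phi_{N+1}+S_N).$$

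For every $\eta>0$, (4.9) and Young's inequality give

$$\Phi_{N+1}+\gamma S_N\le\eta A_N+C_\eta.$$

For small $\eta$, these two inequalities bound $S_N$ independently of $N$.

(ii) Multiply (4.10) by $\bar r_k$. The new left side is at least $r_k^2\alpha_k^2$. For $\eta>0$ and $\bar r_k\le\eta/2$, we have

$$\bar r_km_k\Theta_k\le\eta T_k+C\eta^{-3}\bar r_k^4,\qquad\bar r_km_j^3\le\eta m_j^4+\eta^{-3}\bar r_k^4,$$

as one sees by comparing $m_k$ and $m_j$ with $\bar r_k/\eta$. Summation by parts and (4.6) give

$$\sum\bar r_k(\Gamma_{k+1}-\Gamma_k)\le C\bar r_{k_0}\Big(1+\max_{k_0\le k\le N+1}\Phi_k\Big).$$

Insert these bounds into (4.9) and fix $\eta$ small. For large $k_0$ we obtain

$$\Phi_{N+1}+\tfrac12\gamma S_N\le C\bar r_{k_0}\max_{k_0\le k\le N+1}\Phi_k+C',$$

where $C$ is independent of $k_0$ and $N$, and $C'$ is independent of $N$. Choose $k_0$ with $C\bar r_{k_0}\le\frac12$. Then $\{\Phi_k\}$ is bounded, and hence so is $\{S_N\}$. □

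The practical rule in [7, Section 4] takes $r_k$ proportional to $\|g_k\|$. Theorem 4.4 permits far larger shifts. Under Assumption (A), it is enough that

$$0\le r_k\le C\big[\ln(e+1/\|g_k\|)\big]^{-\alpha}\quad\text{for some }\alpha>\tfrac14.$$

Indeed, $r_k\to0$, so the R-linear convergence obtained in the proof of Lemma 4.1 gives $r_k=O(k^{-\alpha})$.

## 5. Problems in two variables

Finally, we show that three variables are necessary for the positive-shift examples of Theorem 3.5.

**Theorem 5.1.** *Let $n\le2$, and let Assumption* (A) *hold for Algorithm 1. If $r_k\ge0$ and $r_k\to0$, then $\lambda_k=1$ for large $k$ and the convergence is superlinear.*

**Proof.** By Lemma 4.1 we must show that $w_k\to0$. For $n=1$ we have $\|w_{k+1}\|=\|d_k\|$, so let $n=2$.

Let $v_k$ be $u_k$ rotated through $\pi/2$, and put $\beta_k=v_k^TDu_k$ and $\zeta_k=v_k^Tw_k$. The matrix $B_k(0)$ has the eigenvalues $1$ and, say, $\Lambda_k$. In this proof we use the potentials

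$$\Psi_k=\psi(\Lambda_k),\qquad V_k=\operatorname{tr}(DB_k(0)),$$

which satisfy $0<V_k\le C(1+\Psi_k)$. Since $B_k(d_k)=B_{k+1}(w_{k+1})$,

$$\Psi_{k+1}-\Psi_k=\Theta_k(d_k)-\Theta_{k+1},\qquad V_{k+1}-V_k=\Omega_k(d_k)-\Omega_{k+1}(w_{k+1}), \tag{5.1}$$

where, for $\xi=\xi_1u_j+\xi_2v_j$,

$$\Omega_j(\xi)=(u_j^TDu_j)\xi_1+2\beta_j\xi_2+(v_j^TDv_j)\frac{\xi_2^2}{1+\xi_1}.$$

Fix $\eta>0$, and choose $\mu\in(0,1)$ such that $\psi(\lambda)\ge\eta$ implies $|\lambda-1|\ge4\mu$. Let $0<\delta'\le\min\{\delta,\eta,\mu\}$, with $\delta'/\mu$ sufficiently small. Call $k$ *good* if $\|w_k\|\le\delta'$. Define

$$(U_k,Y_k)=\begin{cases}(\zeta_k^2,\ |\beta_k\zeta_k|)&\text{if $k$ is good},\\ (\Theta_k,\ 0)&\text{otherwise}.\end{cases}$$

We claim that, for large $k$ with $\Psi_k\ge\eta$,

$$\begin{aligned}
\Psi_{k+1}-\Psi_k&\le-\tfrac12U_{k+1}+4r_k^2\beta_k^2+C\|e_k\|,\\
V_{k+1}-V_k&\ge r_k\beta_k^2-3Y_{k+1}-C(U_{k+1}+\|e_k\|),\\
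Y_k&\le\tfrac17(Y_{k+1}+r_k\beta_k^2)+C(U_{k+1}+\|e_k\|).
\end{aligned} \tag{5.2}$$

Here $C$ may depend on $\mu$ and $\delta'$.

If $k+1$ is not good, then $U_{k+1}$ is bounded away from zero, and (5.2) follows from (5.1), (4.2) and $d_k\to0$.

Suppose that $k+1$ is good. Since $B_{k+1}=B_k(0)+o(1)$, this matrix has an eigenvalue $1+a$ with $a=o(1)$ and a unit eigenvector $z$. Its other eigenvalue $1+a+b$ satisfies $|a+b|\ge3\mu$ and $|b|\ge2\mu$.

Let $(j,\xi)$ be either $(k,d_k)$ or $(k+1,w_{k+1})$. In both cases $\xi=(B_{k+1}-I)u_j$ and $\|\xi\|\le\delta'$. The angle $\phi$ between the lines through $u_j$ and $z$ therefore satisfies

$$\sin\phi\le\tfrac13,\qquad\xi_1=a+b\sin^2\phi,\qquad|\xi_2|=|b|\sin\phi\cos\phi.$$

Hence

$$\phi\le|\xi_2|/\mu,\qquad|\xi_1-a|\le\xi_2^2/\mu. \tag{5.3}$$

Also $|u_j^TDu_j-z^TDz|\le2|\beta_j|\phi+C\phi^2$. Consequently

$$\tfrac12\xi_2^2\le\Theta_j(\xi)-\psi(1+a)\le2\xi_2^2,\qquad\Omega_j(\xi)=a\,z^TDz+(2+o(1))\beta_j\xi_2+O(\xi_2^2).$$

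In the two cases, $\xi_2$ equals $r_k\beta_k+v_k^Te_k$ and $\zeta_{k+1}$ respectively. Substitution into (5.1) proves the first two lines of (5.2).

For the third line we may suppose that $k$ is good too. By (5.3), the angle between the lines through $u_k$ and $u_{k+1}$ is at most $(|\zeta_{k+1}|+r_k|\beta_k|+\|e_k\|)/\mu$. Using (4.5), in which $|\kappa_k|\le3\delta'$, and $r_k\to0$, we obtain

$$|\zeta_k|\le\frac{9\delta'}{\mu}\big(|\zeta_{k+1}|+r_k|\beta_k|\big)+C\|e_k\|,\qquad|\beta_k|\le2|\beta_{k+1}|+C(|\zeta_{k+1}|+\|e_k\|).$$

Multiply the first inequality by $|\beta_k|$, and use the second in the term $|\beta_k\zeta_{k+1}|$. For small $\delta'/\mu$ this completes the proof of (5.2).

Now let $i$ be large and $\Psi_k\ge\eta$ for $i\le k<N$. Summing over these $k$, put $A=\sum r_k\beta_k^2$ and $S=\sum U_{k+1}$. Since $\{Y_k\}$ is bounded, the third line of (5.2) gives $\sum Y_{k+1}\le A/6+C(1+S)$. The second then gives $A\le C(1+\Psi_N+S)$. So the first yields

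$$\Psi_N+\tfrac12S\le\Psi_i+\varepsilon_i(1+\Psi_N+S), \tag{5.4}$$

where $\varepsilon_i=C\big(\sup_{k\ge i}r_k+\sum_{k\ge i}\|e_k\|\big)\to0$.

If $\Psi_k\ge\eta$ for all large $k$, then (5.4) shows that $\sum U_k<\infty$. All large $k$ are then good, and $\limsup\|w_k\|\le\eta$.

Otherwise $\Psi_k<\eta$ infinitely often. By (5.1), each excursion above $\eta$ begins with $\Psi_i\le\eta+o(1)$. Thus (5.4) gives $\limsup\Psi_k\le\eta$, and (5.1) gives $\limsup\Theta_k\le\eta$.

Since $\eta>0$ was arbitrary, these two alternatives and (4.2) imply $w_k\to0$. □
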